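\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\onto}{\twoheadrightarrow}
\newcommand{\QCSP}{\mathrm{QCSP}}
\newcommand{\cs}{\mathrm{cs}}
\newcommand{\reg}[1]{\langle #1\rangle}
\newcommand{\Msym}{M^{\leftrightarrow}}
\newcommand{\Mloop}{M^{\circ}}

\title{Quantified Constraints and the Growth\\ of the Containment Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finite relational structures, $\QCSP(\A)\subseteq\QCSP(\B)$ holds precisely when some power $\A^r$ has a surjective homomorphism to $\B$. Chen, Madelaine and Martin proved this with $r=|A|^{|B|}$. We ask how far their bound can be lowered for a fixed template $\A$ of finite signature, and write $e_\A(n)$ for the largest exponent that a target with at most $n$ elements can require.

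Firstly, we show that $e_\A(n)\le|A|^{n-1}$, and that every domain carries a template with $e_\A(n)\ge|A|^{n-2}$. The exponent is also at most the number of tuples needed to generate $A^n$ under the polymorphisms of $\A$, a number that Zhuk proved to be either polynomially bounded or exponential. For two-element templates with constants the exponent has a gap of its own: it is $\Theta(\log n)$, $\Theta(n)$ or at least $2^{\Omega(\sqrt n)}$.

Secondly, and principally, we show that the exponent has no polynomial versus exponential gap in general. We give a ten-element template with $e_\A(n)=n^{\Theta(\log n)}$, and this rate survives the addition of any finite set of primitive positive definable relations. We also give three seven-element templates that have the same polymorphisms and whose exponents are $\Theta(n)$, $n^{\Theta(\log n)}$ and $\Theta(2^n)$. The quasi-polynomial lower bound is by reduction from clique versus stable set separation, for which we use a recent theorem of Pabbaraju.
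\end{abstract}

\section{Introduction}

The \emph{constraint satisfaction problem} $\mathrm{CSP}(\A)$ asks which primitive positive sentences hold on a finite structure $\A$, its template. Admitting universal quantifiers gives the positive Horn sentences and the \emph{quantified constraint satisfaction problem} $\QCSP(\A)$. If each problem is regarded as a set of true sentences, then templates may be compared by inclusion. For the CSP, an inclusion is witnessed by a homomorphism from $\A$ to $\B$. For the QCSP, Chen, Madelaine and Martin \cite{CMM} proved that it is witnessed by a surjective homomorphism from a power $\A^r$ to $\B$, and that $r=|A|^{|B|}$ is always enough.

The least such $r$ measures the size of the witness, and it also has a logical meaning. Take the elements of $B$ as free variables. By the canonical query argument of \cite{CMM}, $r$ is the least positive number of assignments $B\to A$ such that every primitive positive formula true in $\A$ under all of them is true in $\B$ under the identity. Thus $r$ counts the plays of the universal player that have to be examined.

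The lower bound in \cite{CMM} is $r\ge|A|$, for a two-element $\B$ and growing $\A$. This leaves open the dependence on $|B|$, which is where the upper bound is exponential. Since the QCSP is usually studied one template at a time, we fix $\A$ and let $e_\A(n)$ be the largest exponent required by a target with at most $n$ elements. We ask how this function can grow.

The extremes are quickly found. The exponent is at least logarithmic and at most $|A|^{n-1}$, and on every domain some template has exponent at least $|A|^{n-2}$. Between the extremes, algebra suggests an answer. We have $e_\A(n)\le d_\A(n)$, where $d_\A(n)$ is the number of tuples needed to generate $A^n$ under the polymorphisms of $\A$. By a theorem of Zhuk \cite{Zhuk}, $d_\A$ is either polynomially bounded or exponential. One might expect the exponent to follow the same dichotomy. For two-element templates with constants we prove that it does, apart from a square root: $e_\A(n)$ is logarithmic, linear or at least $2^{\Omega(\sqrt n)}$, and the polymorphisms decide which.

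Our main result is that the expectation is false. We construct a ten-element template whose exponent is
\[ n^{\Theta(\log n)}. \]
The rate is not due to a poor choice of relations, for it persists when any finite set of primitive positive definable relations is added. A variant of the construction shows that the polymorphisms can be very far from determining the exponent. It gives a seven-element template with linear exponent and a binary relation $M$. Adding the symmetric part of $M$ to the signature raises the exponent to $n^{\Theta(\log n)}$, while adding the set of loops of $M$ raises it to $\Theta(2^n)$. All these templates have all constants, so they are rigid cores.

The intermediate rate comes from communication complexity. The relevant elements of a power of our templates store pairs of subsets of $\{1,\dots,n\}$, and each coordinate of the power is a cut that may certify two stored sets to be disjoint. There are exponentially many disjoint pairs. However, a target with $n$ elements can sort the stored sets into only $n$ classes, and a multi-player protocol then finds all the necessary certificates among $n^{O(\log n)}$ cuts. Conversely, targets with only $n+O(1)$ elements can force the coordinates to supply the pieces of a clique versus stable set separator for any $n$-vertex graph.

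Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:fixed} proves the general bounds and treats two-element templates. Section~\ref{sec:main} contains the main construction, and the last section lists some open questions.

\medskip
\noindent\textbf{Related work}. The theorem of \cite{CMM} is a finite form of one of Keisler \cite{Keisler}. We know of no published lower bound on the exponent beyond those in \cite{CMM}. The function $d_\A$ is the growth rate of universal algebra \cite{KKS}, and Chen \cite{Chen} brought it into the study of the QCSP. The inequality $e_\A\le d_\A$ adapts the use of generating sets in \cite{Chen,CaMM}. Zhuk and Martin \cite{ZM} showed that exponential $d_\A$ need not make $\QCSP(\A)$ hard. Our examples concern a different quantity, but share with theirs the device of extra values that satisfy constraints vacuously.

Clique versus stable set separation was introduced by Yannakakis \cite{Yan}, who gave the upper bound $n^{O(\log n)}$; see also \cite{BLT}. A superpolynomial lower bound was proved by G\"o\"os \cite{Goos}, a nearly optimal one by Balodis et al.\ \cite{BBGJK}, and an optimal one by Pabbaraju \cite{Pab}. We use these lower bounds as a black box. Our Lemma~\ref{lem:sep} is a multi-player form of the halving protocols of \cite{AUY,Yan}. The two-sided separation problem in Proposition~\ref{prop:cs} is a communication analogue of Puzzle~II in \cite{BBGJK}.

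\section{Global Preliminaries}\label{sec:prelim}

All structures are finite and have a finite relational signature. A \emph{template} $\A$ is a structure whose domain $A$ has at least two elements. It \emph{has constants} if every singleton $\{a\}$ is one of its relations. We write $[n]$ for $\{1,\dots,n\}$. For a non-empty finite set $I$, the power $\A^I$ consists of the functions $I\to A$, with relations evaluated at each point of $I$, and $\A^r:=\A^{[r]}$. The constant function with value $a$ is $\bar a$. When $I$ is a set of tuples, $x_i$ is the function $\lambda\mapsto\lambda(i)$.

We write $\A\onto\B$ if some homomorphism maps $A$ onto $B$. By \cite{CMM}, $\QCSP(\A)\subseteq\QCSP(\B)$ iff $\A^r\onto\B$ for some $r\ge1$. Let $r(\A,\B)$ be the least such $r$. The \emph{exponent} of $\A$ is the non-decreasing function
\[ e_\A(n):=\max\{\,r(\A,\B) : |B|\le n,\ \QCSP(\A)\subseteq\QCSP(\B)\,\}. \]
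Constants in asymptotic notation may depend on the template.

A \emph{polymorphism} of $\A$ is a homomorphism from some $\A^k$ to $\A$. Let $d_\A(n)$ be the least size of a set of tuples from which every tuple of $A^n$ is obtained by applying a polymorphism coordinatewise. Zhuk \cite{Zhuk} proved that either $d_\A(n)=n^{O(1)}$ or $d_\A(n)=2^{\Theta(n)}$.

A formula is \emph{primitive positive} (pp) if it is built from atoms, including equalities, by $\wedge$ and $\exists$. Such formulae are preserved by homomorphisms and are evaluated coordinatewise in powers. A \emph{pp-expansion} of $\A$ is obtained by adding finitely many pp-definable relations. It has the same polymorphisms as $\A$. Conversely, every non-empty relation preserved by the polymorphisms of $\A$ is pp-definable in $\A$ \cite{Geiger}.

Most of our targets come from colourings. Given a map $\chi$ on $A^I$, let $\chi(\A^I)$ be the structure on the image of $\chi$ whose relations are the images of those of $\A^I$. Then $\A^I\onto\chi(\A^I)$. Suppose that $g:\A^s\to\chi(\A^I)$ is a homomorphism and that $(w_1,\dots,w_k)$ lies in a relation $R$ of $\A^s$. By definition, $R$ contains a tuple $(v_1,\dots,v_k)$ in $\A^I$ with $\chi(v_j)=g(w_j)$ for all $j$. We call it a \emph{lift} of $(w_1,\dots,w_k)$. In particular, $g(\bar a)=\chi(\bar a)$ whenever $\{a\}$ is a relation of $\A$.

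Adding relations to a template cannot decrease its exponent. Indeed, if $\A'$ expands $\A$ and $f:\A^r\onto\B$, then every homomorphism from $(\A')^s$ onto $f((\A')^r)$ is a homomorphism from $\A^s$ onto $\B$.

\section{The Exponent of a Fixed Template}\label{sec:fixed}

\subsection{General bounds}

\begin{prop}\label{prop:general}
For every template $\A$ and every $n\ge2$,
\[ \lfloor\log_{|A|}n\rfloor\ \le\ e_\A(n)\ \le\ \min\{|A|^{n-1},\,d_\A(n)\}. \]
\end{prop}
\begin{proof}
For the lower bound, take $\B$ to be a power of $\A$ and compare cardinalities. For the upper bound, let $f:\A^r\onto\B$ with $|B|\le n$. Choose $b_1,\dots,b_n\in A^r$ whose images exhaust $B$, with $b_n$ constant. For $k\in[r]$ put $\lambda_k:=(b_1(k),\dots,b_n(k))\in A^n$.

Suppose that $\mu_1,\dots,\mu_s\in A^n$ and that each $\lambda_k$ equals $p_k(\mu_1,\dots,\mu_s)$ for a polymorphism $p_k$. The homomorphism $(p_1,\dots,p_r):\A^s\to\A^r$ sends $(\mu_1(i),\dots,\mu_s(i))$ to $b_i$, so its composition with $f$ is surjective. For the $\mu_j$ we may take a generating set of $A^n$. We may also take the distinct $\lambda_k$, of which there are at most $|A|^{n-1}$ because $b_n$ is constant.
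\end{proof}

In particular $e_\A(2)\le|A|$, so the example of \cite{CMM} is exactly optimal among two-element targets. For growing targets, a single template comes within a factor $|A|$ of the upper bound.

\begin{prop}\label{prop:tight}
Let the template $\A$ carry all relations of arity at most $6$ on its domain. Then $e_\A(n)\ge|A|^{n-2}$ for all $n\ge3$.
\end{prop}
\begin{proof}
Assume $0,1\in A$, and let $m:=n-2$ and $I:=A^m$. A \emph{cube} is the $0/1$ indicator function of a subset of $I$ obtained by fixing the values of some distinct coordinates, possibly none. Give each $x_i$ a colour of its own, give all other cubes one further colour, and give everything else a last colour. Call this colouring $\chi$. Each class consists only of cubes or only of non-cubes, and in the first case we call its colour \emph{good}.

Let $g:\A^s\onto\chi(\A^I)$ and choose $w_i$ with $g(w_i)=\chi(x_i)$. For $J\subseteq[m]$ and $p:J\to A$, let $v_p\in\{0,1\}^s$ indicate those $k$ with $w_i(k)=p(i)$ for all $i\in J$. We show by induction on $|J|$ that $g(v_p)$ is good. Write $\delta_a(z)$ for $1$ if $z=a$ and for $0$ otherwise. The cases $|J|=0$ and $|J|=1$ follow by taking lifts in the relations $\{1\}$ and $\{(z,\delta_a(z)):z\in A\}$.

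Otherwise take distinct $i,j\in J$, put $a:=p(i)$ and $b:=p(j)$, and consider
\[ \{(y,\ z,\ z',\ y\delta_a(z),\ y\delta_b(z'),\ y\delta_a(z)\delta_b(z')) : y\in\{0,1\},\ z,z'\in A\}. \]
In $\A^s$ this relation contains $(v_{p_0},w_i,w_j,v_{p_1},v_{p_2},v_p)$, where $p_0,p_1,p_2$ are the restrictions of $p$ that omit $\{i,j\}$, $\{j\}$ and $\{i\}$. By induction a lift has the form $(y,x_i,x_j,y_1,y_2,y_3)$, where $y,y_1,y_2$ are cubes. As $y_1\ne\bar0$, the cube $y$ leaves coordinate $i$ free or fixes it to $a$. The same holds for $j$ and $b$. Hence $y_3$ is a cube, which completes the induction.

The colour $g(\bar0)=\chi(\bar0)$ is not good, so every $v_p$ is non-zero. The $v_p$ with $J=[m]$ have disjoint supports, whence $s\ge|A|^m$.
\end{proof}

\subsection{The case of two elements}

An operation of arity at least $3$ is a \emph{near-unanimity} operation if it returns $a$ whenever all but at most one of its arguments are $a$. Sums of Boolean values are taken modulo $2$.

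\begin{thm}\label{thm:bool}
Let $\A$ be a template on $\{0,1\}$ with constants.
\begin{enumerate}
\item[I.] If $\A$ has a near-unanimity polymorphism, then $e_\A(n)=\Theta(\log n)$.
\item[II.] If it has none, but one of $x\wedge y$, $x\vee y$ and $x+y+z$ is a polymorphism, then $e_\A(n)=\Theta(n)$.
\item[III.] Otherwise $e_\A(n)\ge2^{\Omega(\sqrt n)}$.
\end{enumerate}
\end{thm}

A target need not respect pp-definitions, so the usual gadgets of \cite{Schaefer} must be found in a restricted form. A \emph{section} of $\A$ is a relation obtained from a single relation of $\A$ by fixing some coordinates to constants and projecting away some others. If $\bar0$ and $\bar1$ each have a colour of their own, then tuples in sections also have lifts: complete the tuple to one of the original relation, lift it, and note that the constants lift to themselves. The \emph{neighbours} of a Boolean tuple are the tuples at Hamming distance one from it.

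\begin{lem}\label{lem:sections}
Let $\A$ be a template on $\{0,1\}$.
\begin{enumerate}
\item[(i)] If the ternary majority operation is not a polymorphism, then some ternary section omits a tuple and contains its three neighbours.
\item[(ii)] If $\wedge$ is not a polymorphism, then some binary section $N_0$ omits $(0,0)$ and contains $(0,1)$ and $(1,0)$. If $\vee$ is not a polymorphism, then some binary section $N_1$ omits $(1,1)$ and contains $(0,1)$ and $(1,0)$.
\item[(iii)] If $x+y+z$ is not a polymorphism, then some binary section has exactly three tuples.
\end{enumerate}
\end{lem}
\begin{proof}
A relation $R$ is the conjunction of the minimal clauses that it implies. Its projection to the variables of such a clause omits the falsifying tuple and, by minimality, contains all the neighbours of that tuple. If majority does not preserve $R$, then some minimal clause has at least three literals. If $\wedge$ does not, then some minimal clause has two positive literals, and dually for $\vee$. Fixing the remaining variables of the clause to their falsifying values proves (i) and (ii).

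For (iii), suppose that no binary section has three tuples, and let $R$ be a non-empty relation of $\A$. Take a maximal set $J$ of coordinates on which the projection of $R$ is full, and a coordinate $c\notin J$. Some assignment to $J$ determines the value at $c$. After flipping any $j\in J$ it still does so, since otherwise there is a section on $(j,c)$ with three tuples. Thus the value at $c$ is a function of the values on $J$. If this function were not affine, then fixing all but two suitable arguments $j,j'$ would leave a function taking one value exactly three times. Projecting away $j'$ would again give three tuples on $(j,c)$. So $R$ is the graph of an affine map, and $x+y+z$ preserves it.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:bool})]
(I.) Let the near-unanimity polymorphism have arity $k+1$. By the Baker--Pixley theorem \cite{BP}, a set of tuples generates $A^n$ once its projection to every $k$ coordinates is full. A union bound shows that $O(\log n)$ random tuples have this property with positive probability. Now apply Proposition~\ref{prop:general}.

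\medskip
(II.) A suitable constant tuple and its $n$ neighbours generate $A^n$, so $e_\A(n)\le n+1$. For the lower bound we use a consequence of Post's classification \cite{Post,BRSV}. If a Boolean template of finite signature has constants and no near-unanimity polymorphism, then its polymorphisms are either just the projections, or are generated by one of $\wedge$, $\vee$ and $x+y+z$.

Suppose they are generated by $\wedge$; the case of $\vee$ is dual. Let $\B$ be the substructure of $\A^m$ induced by the $m+1$ tuples $1^i0^{m-i}$. The map sending $(a_1,\dots,a_m)$ to $(a_1,\,a_1\wedge a_2,\,\dots,\,a_1\wedge\dots\wedge a_m)$ shows $\A^m\onto\B$. The components of any $g:\A^s\onto\B$ are polymorphisms, hence conjunctions over non-empty sets $J_1,\dots,J_m\subseteq[s]$. They are distinct and pointwise decreasing, so $J_1\subsetneq\dots\subsetneq J_m$ and $s\ge m$.

Suppose they are generated by $x+y+z$. All sections are then affine, so the section from Lemma~\ref{lem:sections}(i) is defined by an equation $x+y+z=c$. Choose subspaces $\{\bar0,\bar1\}=V_0\subsetneq\dots\subsetneq V_m=\{0,1\}^{m+1}$. Let $\chi$ have the $m+2$ classes $\{\bar0\}$, $\{\bar1\}$ and $V_i\setminus V_{i-1}$ for $i\in[m]$. Given $g:\A^s\onto\chi(\A^{m+1})$, put $U_i:=g^{-1}(\chi(V_i))$. If $u,v\in U_i$, then a lift of $(u,v,u+v+\bar c)$ shows that $u+v+\bar c\in U_i$. Applying this twice, we see that $U_i$ is an affine subspace. The $U_i$ are non-empty and strictly increasing because $g$ is surjective. Hence $s\ge m$.

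\medskip
(III.) All the sections of Lemma~\ref{lem:sections} are available. Let $I:=\{0,1\}^m$. For $v\in A^I$ and $a\in\{0,1\}$, let $\ell_a(v)$ be the least $i$ such that $v$ is constantly $a$ on some set obtained by fixing the first $i$ coordinates. Put $\ell_a(v):=\infty$ if there is no such $i$. Give each of $\bar0,\bar1,x_i,\neg x_i$ a colour of its own. Colour any other $v$ by $\ell_0(v)$, by $\ell_1(v)$, and by whether its number of ones is below, equal to or above $2^{m-1}$. This colouring $\chi$ has $O(m^2)$ colours, so it is enough to show that $g:\A^s\onto\chi(\A^I)$ implies $s\ge2^m$.

Choose $w_i$ with $g(w_i)=\chi(x_i)$. Lifting $(w_i,\neg w_i)$ in $N_0$ and in $N_1$ gives elements $v\ge\neg x_i$ and $v'\le\neg x_i$, both of colour $g(\neg w_i)$. Both must then have exactly $2^{m-1}$ ones, so $g(\neg w_i)=\chi(\neg x_i)$.

Write $L_a(w)$ for the common value of $\ell_a$ on the class of colour $g(w)$. We claim that, for all $a,b\in\{0,1\}$ and $w,w'\in A^s$,
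\begin{equation}\label{eq:mono}
\text{if $w(k)=a$ implies $w'(k)=b$ for all $k$, then } L_b(w')\le L_a(w).
\end{equation}
Lifting $(w,\neg w)$ in $N_a$ gives $L_{1-a}(\neg w)\le L_a(w)$, and equality follows by symmetry. Negating $w$ or $w'$ if necessary, we may therefore assume that $(a,1-b)$ is the one pair omitted by the section with three tuples. A lift of $(w,w')$ in that section proves (\ref{eq:mono}).

Fix $u\in\{0,1\}^m$. Let $E_i$ be the set of $k\in[s]$ with $w_j(k)=u_j$ for all $j\le i$, and let $h_i$ be its indicator. We prove $L_1(h_i)\le i$ by induction. The case $i=0$ holds since $h_0=\bar1$. For the step, let the ternary section omit $t=(t_1,t_2,t_3)$. Choose $z\in\{w_{i+1},\neg w_{i+1}\}$ so that $z(k)=t_2$ exactly when $w_{i+1}(k)=u_{i+1}$. Define $w,w'\in A^s$ by
\[ (w(k),z(k),w'(k))=\begin{cases}
(t_1,1-t_2,t_3)&\text{if } z(k)\ne t_2,\\
(t_1,t_2,1-t_3)&\text{if } k\in E_{i+1},\\
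(1-t_1,t_2,t_3)&\text{otherwise.}\end{cases} \]
Since $w$ equals $t_1$ on $E_i$, (\ref{eq:mono}) gives $L_{t_1}(w)\le i$. Consider a lift of $(w,z,w')$. Its first entry equals $t_1$ on a set obtained by fixing the first $i$ coordinates. Its second entry is $x_{i+1}$ or $\neg x_{i+1}$, and so equals $t_2$ once coordinate $i+1$ is also suitably fixed. There its third entry must be $1-t_3$. Thus $L_{1-t_3}(w')\le i+1$, and (\ref{eq:mono}) gives $L_1(h_{i+1})\le i+1$.

As $L_1(\bar0)=\infty$, the set $E_m$ is non-empty. Distinct $u$ give disjoint sets $E_m$, so $s\ge2^m$.
\end{proof}

\section{Templates of Intermediate Growth}\label{sec:main}

We define two templates $\A_7$ and $\A_{10}$, which differ only in their set $Q$ of \emph{states}:
\[ Q:=\{0,\dagger\}\times\{1,\dagger\}\quad\text{for }\A_7,\qquad
Q:=\{0,\dagger\}^2\cup\{1,\dagger\}^2\quad\text{for }\A_{10}. \]
The domain is $A:=\{0,1,*\}\cup Q$, which has $7$ and $10$ elements respectively. Let $Q_*:=Q\cup\{*\}$. An entry $p\in\{0,1,\dagger\}$ of a state can \emph{read} a bit $z$. The result $p\cdot z$ is $p$ if $p=z$, and is $\dagger$ otherwise. So an entry survives for as long as it reads only its own value. The relations are as follows.
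\begin{itemize}
\item Every singleton $\{a\}$ with $a\in A$.
\item The relation $T$ of all $(y,z_1,z_2,y_1,y_2,y_3)\in Q_*\times A^2\times Q_*^3$ such that, if $y=(p_1,p_2)\in Q$ and $z_1,z_2\in\{0,1\}$, then
\begin{equation}\label{eq:T}
y_1=(p_1\cdot z_1,\ p_2),\qquad y_2=(p_1,\ p_2\cdot z_2),\qquad y_3=(p_1\cdot z_1,\ p_2\cdot z_2).
\end{equation}
\item The relation $M$ of all pairs in $Q_*^2$ other than the pairs of states $((p_1,p_2),(p_1',p_2'))$ with $\{p_1,p_2'\}=\{0,1\}$.
\end{itemize}
We shall also use the pp-definable relations
\[ \Msym(u,v):=M(u,v)\wedge M(v,u),\qquad \Mloop(u):=M(u,u). \]

\begin{thm}\label{thm:ten}
The template $(\A_{10},\Msym)$, and each of its pp-expansions, has exponent $n^{\Theta(\log n)}$.
\end{thm}

\begin{thm}\label{thm:seven}
The templates $\A_7$, $(\A_7,\Msym)$ and $(\A_7,\Mloop)$ have the same polymorphisms. Their exponents are $\Theta(n)$, $n^{\Theta(\log n)}$ and $\Theta(2^n)$, respectively.
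\end{thm}

We prove the two theorems together. For the rest of this section, $\A$ is either $\A_7$ or $\A_{10}$.

\subsection{The register structure}

Let $n\ge2$. We single out three kinds of function from $\{0,1\}^n$ to $A$.
\begin{itemize}
\item The \emph{letters} $x_1,\dots,x_n,\bar0,\bar1$.
\item The constant $\bar*$.
\item The \emph{registers} $\reg{q;X_1,X_2}$. Here $q=(q_1,q_2)\in Q$ is the \emph{root}, and $X_1,X_2\subseteq[n]$, with $X_j=\emptyset$ whenever $q_j=\dagger$. The value at $\lambda$ is the state whose $j$th entry is $q_j$ if $\lambda$ is constantly $q_j$ on $X_j$, and is $\dagger$ otherwise.
\end{itemize}
Let $\F_n$ be the substructure of $\A^{\{0,1\}^n}$ that they induce. It contains every constant function, since $\bar q=\reg{q;\emptyset,\emptyset}$.

Let $S_0\subseteq\{0,1\}^n$ consist of $0^n$, $1^n$ and their neighbours, so that $|S_0|\le2n+2$. An element of $\F_n$, together with its description, is determined by its restriction to $S_0$. For a register, $q_j$ is the bit $a$ exactly when the $j$th entry at $a^n$ is $a$, and the neighbours of $a^n$ then reveal $X_j$. The other cases are clear.

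The relations of $\F_n$ can be read off from the definitions. Call an ordered pair of registers with roots $q,q'$ \emph{opposed} if $\{q_1,q_2'\}=\{0,1\}$.
\begin{enumerate}
\item[(T1)] If $y$ is a register and $z_1,z_2$ are letters, then the functions $y_1,y_2,y_3$ determined by (\ref{eq:T}) are registers. Indeed, for an entry with $q_j\ne\dagger$, reading $x_i$ adds $i$ to $X_j$, reading the constant $q_j$ changes nothing, and reading the other constant replaces $q_j,X_j$ by $\dagger,\emptyset$. An entry with $q_j=\dagger$ never changes.
\item[(T2)] For any other $y,z_1,z_2$ in $\F_n$, the atom $T(y,z_1,z_2,y_1,y_2,y_3)$ holds iff none of $y,y_1,y_2,y_3$ is a letter.
\item[(M1)] On an opposed pair $\reg{q;X_1,X_2}$, $\reg{q';X_1',X_2'}$, the relation $M$ fails at $\lambda$ iff $\lambda$ is constantly $q_1$ on $X_1$ and constantly $q_2'$ on $X_2'$. So it holds in $\F_n$ iff $X_1\cap X_2'\ne\emptyset$.
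\item[(M2)] On any other pair, $M$ fails at every $\lambda$ if one member is a letter, and holds at every $\lambda$ otherwise.
\end{enumerate}

The next two lemmas compare $\F_n$ with the powers of $\A$, one in each direction.

\begin{lem}\label{lem:eta}
Let $b_1,\dots,b_n\in A^s$. For $k\in[s]$ define $\lambda_k\in\{0,1\}^n$ by $\lambda_k(i)=1$ iff $b_i(k)=1$. Put $\eta(x_i):=b_i$, and $\eta(y):=(y(\lambda_1),\dots,y(\lambda_s))$ for every other $y\in F_n$. Then $\eta:\F_n\to\A^s$ is a homomorphism.
\end{lem}
\begin{proof}
Evaluation at $\lambda_k$ is a homomorphism from $\F_n$ to $\A$. The $k$th component of $\eta$ differs from it only by sending some of the $x_i$ to values outside $\{0,1\}$. In the relations of $\F_n$, the $x_i$ occur only in the second and third positions of $T$. A tuple remains in $T$ when values outside $\{0,1\}$ are put in those positions.
\end{proof}

\begin{lem}\label{lem:rho}
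Let $S_0\subseteq S\subseteq\{0,1\}^n$. For $w\in A^S$, let $\rho(w)$ be the element of $F_n$ that restricts to $w$, or $\bar*$ if there is none. Then $\rho$ maps $A^S$ onto $F_n$ and preserves $T$ and the singletons. If $M(w,w')$ holds in $\A^S$, then $M(\rho(w),\rho(w'))$ holds at every point of $S$.
\end{lem}
\begin{proof}
The map is well defined as $S\supseteq S_0$. Surjectivity and the claim about singletons are immediate. If $w$ takes its values in $Q_*$, then $\rho(w)$ is not a letter. By (T2), a tuple of $T$ therefore needs checking only when its first three entries are sent to a register and two letters. Those entries are then restrictions of their images. So the last three entries are the restrictions of the registers given by (T1), and are sent to them.

Finally, let $M(w,w')$ hold. If either image is $\bar*$, apply (M2). Otherwise the images agree with $w$ and $w'$ on $S$.
\end{proof}

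\subsection{A separation lemma}

Consider a finite multigraph with a non-empty edge set $E$. Its vertices are \emph{players}, and each edge $e$ has two \emph{distinct} ends $e^0$ and $e^1$. Each player has a family of \emph{hands}, and a hand specifies a subset of $[n]$ for every edge at that player. A \emph{deal} is a choice of one hand for each player. It gives each edge $e$ two sets $X_e^0$ and $X_e^1$, supplied by $e^0$ and $e^1$. A point $\lambda\in\{0,1\}^n$ \emph{cuts} $e$ if it is constantly $0$ on $X_e^0$ and constantly $1$ on $X_e^1$.

\begin{lem}\label{lem:sep}
Suppose that every deal has an edge $e$ with $X_e^0\cap X_e^1=\emptyset$. Then there is a set $S\subseteq\{0,1\}^n$ of size $n^{O(\log n)}$ such that every deal has an edge cut by a point of $S$. The implied constant depends only on $|E|$.
\end{lem}
\begin{proof}
Let $t:=|E|$. We may assume that every player has a hand and lies on an edge, so there are at most $2t$ players. Put $\delta:=1/(2t)$ and $\varepsilon:=\delta/2^t$, and fix orders on the players and the edges.

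Say that a player \emph{rejects} $v\in[n]^E$ if none of her hands contains $v_e$ in its set for $e$ simultaneously for all her edges $e$. Every $v$ is rejected by someone. Otherwise the players could choose hands with $v_e\in X_e^0\cap X_e^1$ for all $e$.

Given a deal, we run a procedure that maintains, for each edge $e$, a set $U_e\subseteq[n]$ and a map $\lambda_e:[n]\setminus U_e\to\{0,1\}$. Its invariant is that $\lambda_e$ equals $a$ on $X_e^a\setminus U_e$, for $a=0,1$. Initially every $U_e$ is $[n]$. As soon as some $U_e$ is empty, the procedure outputs $\lambda_e$, which cuts $e$. Until then it repeats the following round.

Take the first player $p$ who rejects at least a fraction $\delta$ of $\prod_e U_e$. Let her edges be $e_1,\dots,e_d$, and let her sets in the deal be $X_1,\dots,X_d$. Rejection by $p$ depends only on these $d$ coordinates. The tuples she rejects therefore form a set $Z_1\subseteq U_{e_1}\times\dots\times U_{e_d}$ of density at least $\delta$, disjoint from $X_1\times\dots\times X_d$.

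Suppose we have reached a set $Z_j\subseteq U_{e_j}\times\dots\times U_{e_d}$ of density at least $\delta/2^{j-1}$, disjoint from $X_j\times\dots\times X_d$. Let $D_j$ consist of those $i\in U_{e_j}$ over which the fibre of $Z_j$ has density at least $\delta/2^j$. For $j=d$ this means $D_d=Z_d$. By averaging, $D_j$ has density at least $\delta/2^j\ge\varepsilon$ in $U_{e_j}$. There are two cases.
\begin{itemize}
\item If $X_j$ meets $D_j$, then $j<d$. Record some $i_j\in X_j\cap D_j$, let $Z_{j+1}$ be the fibre over $i_j$, and continue with $j+1$.
\item If $X_j$ misses $D_j$, let $a$ be such that $p=e_j^a$. Remove $D_j$ from $U_{e_j}$, set $\lambda_{e_j}$ to $1-a$ on $D_j$, and end the round. The invariant is preserved.
\end{itemize}

Each round multiplies some $|U_e|$ by at most $1-\varepsilon$. So there are at most $R:=1+t\varepsilon^{-1}\ln n$ rounds. Given the current sets $U_e$, the effect of a round is determined by its list of recorded elements, without further reference to the deal. The list has length less than $t$, so there are at most $n^t$ possibilities for it. Over all deals there are thus at most $n^{tR}$ outputs, and we let $S$ consist of them.
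\end{proof}

\subsection{Upper bounds on the exponent}

Let $\theta$ be an equality-free conjunction of atoms of $\A$ in a finite set $V$ of variables. For $S\subseteq\{0,1\}^n$, an \emph{$S$-solution} of $\theta$ is a map $\alpha:V\to F_n$ that satisfies the $M$-atoms at every point of $S$, and satisfies all the other atoms in $\F_n$. We show that, for a small $S$, a colouring with $n$ colours cannot tell $S$-solutions from solutions.

\begin{lem}\label{lem:repair}
Suppose that $\A=\A_{10}$, or that every atom of $\theta$ has the form $M(u,v)$ with $u,v$ distinct variables. For every $\varphi:F_n\to[n]$ there is a set $S_\theta\supseteq S_0$ of size $n^{O(\log n)}$ with the following property. For each $S_\theta$-solution $\alpha$ of $\theta$, some $\alpha'$ satisfies $\theta$ in $\F_n$ and has $\varphi\circ\alpha'=\varphi\circ\alpha$.

The implied constant depends only on $\theta$ and $V$. If $\theta$ is a single atom $M(u,v)$ with $u,v$ distinct, then $S_\theta$ can be taken of size $O(n)$.
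\end{lem}
\begin{proof}
Call a register \emph{proper} if its root is not $(\dagger,\dagger)$. The \emph{label} of a proper register $y$ is the pair of its root and $\varphi(y)$. The label of any other element of $F_n$ is that element itself. There are at most $7n+4$ labels, and the label determines the value of $\varphi$.

Fix a labelling $L$ of $V$ that arises from some $S_0$-solution. Call a variable \emph{open} if it is labelled as a proper register. The values of the other variables are fixed by $L$. Call an atom \emph{active} if it is one of the following:
\begin{itemize}
\item a singleton atom on an open variable;
\item a $T$-atom whose first argument is open and whose next two are labelled as letters;
\item an $M$-atom whose arguments are labelled as an opposed pair.
\end{itemize}
Every assignment with labelling $L$ satisfies the inactive atoms in $\F_n$. Indeed, one such assignment is an $S_0$-solution. The inactive atoms covered by (T2) or (M2) have a truth value that depends only on $L$, and in the case of (M2) it is the same at every point. The remaining ones are singleton atoms on fixed variables, and $T$-atoms in which the improper register reads two letters. These have no open variables.

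Let the players be the classes of the least equivalence relation on open variables that joins any two occurring in the same active $T$-atom. A hand of a player is an assignment to her variables that agrees with $L$ and satisfies their active singleton atoms and active $T$-atoms. The deals are then exactly the assignments with labelling $L$ that satisfy all atoms except possibly the active $M$-atoms.

Make each active atom $M(u,v)$ an edge $e$. If the root of $u$ has first entry $a$, then the root of $v$ has second entry $1-a$. The end $e^a$ is the player of $u$, who supplies the first set of the register assigned to $u$. The end $e^{1-a}$ is the player of $v$, who supplies the second set of the register assigned to $v$. By (M1), the atom fails at $\lambda$ iff $\lambda$ cuts $e$, and it holds in $\F_n$ iff the two sets meet.

The two ends are distinct. If $\theta$ has only $M$-atoms on distinct variables, this is because the players are singletons. In $\A_{10}$, the root of a proper register contains exactly one of the symbols $0$ and $1$. By (T1) that symbol is the same for all the variables of a player, whereas it differs for $u$ and $v$.

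We now define a set $S_L$. Suppose first that in some deal the two sets meet on every edge; this includes the case of no edges. That deal satisfies $\theta$ and serves as $\alpha'$ for every $\alpha$ with labelling $L$, so we put $S_L:=\emptyset$. Otherwise take $S_L$ from Lemma~\ref{lem:sep}. Then no $S_L$-solution has labelling $L$. In both cases the required property holds for $L$. Let $S_\theta$ be the union of $S_0$ and the at most $(7n+4)^{|V|}$ sets $S_L$.

If $\theta$ is a single atom $M(u,v)$, then in the second case there is one edge $e$, and every set of $e^0$ is disjoint from every set of $e^1$. So $S_L$ may consist of one point, the indicator of the union of all the sets of $e^1$. That point depends only on which variable forms $e^1$ and on its label. Hence $O(n)$ points suffice in total.
\end{proof}

\begin{prop}\label{prop:upper}
The exponent is
\begin{enumerate}
\item[(i)] $O(n)$ for $\A_7$;
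\item[(ii)] $n^{O(\log n)}$ for $(\A_7,\Msym)$ and for every pp-expansion of $\A_{10}$;
\item[(iii)] at most $2^n$ for every pp-expansion of $\A_7$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\A'$ be the template in question. By substituting out equalities, write each of its relations as
\[ R=\{(\beta(u_1),\dots,\beta(u_k)) : \beta\text{ satisfies }\theta_R\text{ in }\A\}. \]
Here $\theta_R$ is an equality-free conjunction of atoms, and the variables $u_j$ need not be distinct. For a relation of $\A$ itself use one atom on distinct variables, and for $\Msym$ use its definition.

Let $f:(\A')^r\onto\B$, where $B\subseteq[n]$. Choose $b_1,\dots,b_n\in A^r$ whose images exhaust $B$, take $\eta:\F_n\to\A^r$ from Lemma~\ref{lem:eta}, and put $\varphi:=f\circ\eta$. In cases (i) and (ii), let $S$ be the union of the sets $S_{\theta_R}$ from Lemma~\ref{lem:repair}, over those $R$ for which $\theta_R$ has an $M$-atom. In case (iii), let $S:=\{0,1\}^n$. The set $S$ has the required size. Take $\rho$ from Lemma~\ref{lem:rho}. The map $g:=\varphi\circ\rho$ sends $A^S$ onto $B$, and it remains to check that it is a homomorphism from $(\A')^S$ to $\B$.

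A tuple of $R$ in $(\A')^S$ has the form $(\beta(u_1),\dots,\beta(u_k))$, where $\beta$ satisfies $\theta_R$ in $\A^S$. By Lemma~\ref{lem:rho}, $\alpha:=\rho\circ\beta$ is an $S$-solution. Some $\alpha'$ satisfies $\theta_R$ in $\F_n$ and has $\varphi\circ\alpha'=\varphi\circ\alpha$. Indeed, we may take $\alpha':=\alpha$ in case (iii) or when $\theta_R$ has no $M$-atom, and otherwise Lemma~\ref{lem:repair} applies. Now $\eta\circ\alpha'$ satisfies $\theta_R$ in $\A^r$, so its values at $u_1,\dots,u_k$ form a tuple of $R$ in $(\A')^r$. The image of that tuple under $f$ lies in $R^\B$, and it equals $(g(\beta(u_1)),\dots,g(\beta(u_k)))$.
\end{proof}

\subsection{Lower bounds on the exponent}

Let $\A'$ be an expansion of $\A$, let $m\ge2$ and let $I:=\{0,1\}^m$. Given a function $\kappa$ on pairs of subsets of $[m]$, colour $A^I$ as follows. Each $x_i$ has a colour of its own. The register $\reg{q;X_1,X_2}$ has colour $(q,\kappa(X_1,X_2))$. All remaining elements share one further colour. Call this colouring $\chi$, and put $\B_\kappa:=\chi((\A')^I)$.

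Let $s:=r(\A',\B_\kappa)$ and $g:(\A')^s\onto\B_\kappa$. Choose $b_i$ with $g(b_i)=\chi(x_i)$. Lemma~\ref{lem:eta} provides points $\lambda_1,\dots,\lambda_s\in I$ and a homomorphism $\eta:\F_m\to\A^s$. We use this notation throughout the subsection. By a lift of a tuple of $\F_m$ we mean a lift of its image under $\eta$.

\begin{prop}\label{prop:linear}
The exponent of $\A_7$ is $\Omega(n)$.
\end{prop}
\begin{proof}
Let $\kappa(X_1,X_2):=\max(X_1\cup\{0\})$, so that $|B_\kappa|=O(m)$. Put $q:=(0,1)$ and $v_i:=\reg{q;[i],\emptyset}$ for $0\le i\le m$. We claim that $g(\eta(v_i))=(q,i)$. For $i=0$ this follows from the singleton $\{q\}$. For the inductive step, lift the tuple of $T$ that begins $(v_{i-1},x_i,x_i,v_i)$ and apply (T1).

So the $\eta(v_i)$ are distinct. Now $\eta(v_i)$ is determined by the set of $k\in[s]$ such that $\lambda_k$ vanishes on $[i]$. These $m+1$ sets form a strictly decreasing chain, whence $s\ge m$.
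\end{proof}

For the remaining bounds, fix two relations $G,G'\subseteq[m]^2$. Let $\kappa(X_1,X_2)$ be the set of those of the following four properties that hold:
\[ X_1=\emptyset,\qquad X_2=\emptyset,\qquad X_1\times X_2\subseteq G,\qquad X_1\times X_2\subseteq G'. \]
Then $|B_\kappa|\le m+7\cdot16+1=m+113$, so $s\le e_{\A'}(m+113)$. Although the registers have only a bounded number of colours, every surjection onto $\B_\kappa$ is obliged to recognise all the rectangles inside $G$ and $G'$.

\begin{lem}\label{lem:force}
Let $q\in Q$ have no entry $\dagger$. For all $X_1,X_2\subseteq[m]$, the colour $g(\eta(\reg{q;X_1,X_2}))$ has the form $(q,P)$ with $P\supseteq\kappa(X_1,X_2)$.
\end{lem}
\begin{proof}
We use induction on $|X_1|+|X_2|$. If both sets are empty, the claim follows from the singleton $\{q\}$.

Suppose that $i\in X_1$ and $X_2=\emptyset$. Lift the tuple of $T$ that begins $(\reg{q;X_1\setminus\{i\},\emptyset},x_i,x_i)$, whose fourth entry is our register. By induction the lift begins $(\reg{q;Y,\emptyset},x_i,x_i)$ for some $Y$. Its fourth entry is then $\reg{q;Y\cup\{i\},\emptyset}$, which has the last three properties, as required. The case $X_1=\emptyset\ne X_2$ is symmetric, using the fifth entry.

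Suppose that $i\in X_1$ and $j\in X_2$. Lift the tuple of $T$ that begins $(\reg{q;X_1\setminus\{i\},X_2\setminus\{j\}},x_i,x_j)$, whose last entry is our register. The inductive hypothesis applies to its first, fourth and fifth entries. In particular the lift begins $(\reg{q;Y_1,Y_2},x_i,x_j)$ for some $Y_1,Y_2$, and by (T1) it continues
\[ \reg{q;Y_1\cup\{i\},Y_2},\qquad\reg{q;Y_1,Y_2\cup\{j\}},\qquad\reg{q;Y_1\cup\{i\},Y_2\cup\{j\}}. \]
If $X_1\times X_2\subseteq G$, then $(i,j)\in G$, and by induction both $(Y_1\cup\{i\})\times Y_2$ and $Y_1\times(Y_2\cup\{j\})$ lie in $G$. Together these cover $(Y_1\cup\{i\})\times(Y_2\cup\{j\})$. The same argument applies to $G'$.
\end{proof}

\begin{prop}\label{prop:exp}
For $\A'=(\A_7,\Mloop)$ and $m\ge2$ we have $e_{\A'}(m+113)\ge2^m$.
\end{prop}
\begin{proof}
Let $G=G':=\{(i,j):i\ne j\}$ and $q:=(0,1)$. For $X\subseteq[m]$ put $y:=\reg{q;X,[m]\setminus X}$. By Lemma~\ref{lem:force}, every element of colour $g(\eta(y))$ is a register with root $q$ whose two sets are disjoint. By (M1) no such register lies in $\Mloop$. So $\eta(y)\notin\Mloop$, that is, $M(y,y)$ fails at some $\lambda_k$. This $\lambda_k$ is $0$ on $X$ and $1$ elsewhere. As $X$ was arbitrary, $s\ge2^m$.
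\end{proof}

We turn to the intermediate rate. Say that $\lambda\in\{0,1\}^m$ \emph{separates} $K$ from $J$ \emph{on} $W\subseteq[m]$ if it is $1$ on $K\cap W$ and $0$ on $J\cap W$. A \emph{separator} for a graph on $[m]$ is a set of points in which, for every clique $K$ and every stable set $J$ disjoint from it, some point separates $K$ from $J$ on $[m]$. Let $\cs(m)$ be the least number such that every graph on $[m]$ has a separator of at most that size.

\begin{thm}[Pabbaraju \cite{Pab}]\label{thm:pab}
There is a constant $c>0$ such that $\cs(m)\ge m^{c\log m}$ for all sufficiently large $m$.
\end{thm}

This is Corollary~1.1 of \cite{Pab}; we indicate why it holds for all large $m$. Theorems~1 and~2 of that paper compose an unambiguous DNF of width $O(k)$ with a gadget of constant size. For every large $k$ this gives a $0/1$ matrix whose ones are partitioned into $2^{O(k)}$ all-one rectangles, and whose zeros need $2^{\Omega(k^2)}$ all-zero rectangles to cover them. Following \cite{Yan}, take the parts of the partition as vertices, adjacent when they share a row. The parts meeting a row form a clique, and those meeting a column form a stable set. The two are disjoint iff the corresponding entry is zero. A separator therefore yields a cover of the zeros, with one rectangle for each of its points. Finally, $\cs$ is non-decreasing.

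\begin{prop}\label{prop:cs}
Let $\A'$ be any expansion of $\A_7$ or $\A_{10}$ that has $\Msym$ among its relations. Then, for all $m\ge2$,
\[ \cs(m)\ \le\ 10\,m\,e_{\A'}(m+113)^2. \]
\end{prop}
\begin{proof}
Write $N:=e_{\A'}(m+113)$, and let $H$ be a graph on $[m]$. In $\A_7$ put $q=q':=(0,1)$. In $\A_{10}$ put $q:=(0,0)$ and $q':=(1,1)$. Two registers with roots $q$ and $q'$ are opposed in both orders.

Fix $t\in\{0,\dots,m\}$, and apply the construction above with
\begin{align*}
G&:=\{(i,j): i\le t<j,\ ij\text{ is an edge of }H\},\\
G'&:=\{(j,i): i\le t<j,\ ij\text{ is not an edge of }H\}.
\end{align*}
Let $\Lambda_t$ consist of the resulting points $\lambda_k$ and their complements, so that $1\le|\Lambda_t|\le2N$. We claim that, for every clique $K$ and stable set $J$, some point of $\Lambda_t$ separates $K$ from $J$ on $[t]$ or on $[m]\setminus[t]$.

To see this, put
\[ y:=\reg{q;\,K\cap[t],\,K\setminus[t]},\qquad y':=\reg{q';\,J\setminus[t],\,J\cap[t]}. \]
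The product of the two sets of $y$ lies in $G$, and that of $y'$ lies in $G'$. Suppose that $(\eta(y),\eta(y'))\in\Msym$. By Lemma~\ref{lem:force}, a lift consists of registers $\reg{q;X_1,X_2}$ and $\reg{q';X_1',X_2'}$ with $X_1\times X_2\subseteq G$ and $X_1'\times X_2'\subseteq G'$. By (M1) there are $i\in X_1\cap X_2'$ and $j\in X_1'\cap X_2$. Then $(i,j)\in G$ and $(j,i)\in G'$, which is impossible. So $M(y,y')$ or $M(y',y)$ fails at some $\lambda_k$. By (M1), $\lambda_k$ or its complement separates $K$ from $J$, on $[t]$ in the first case and on $[m]\setminus[t]$ in the second. This proves the claim.

Now let $K$ and $J$ be disjoint. Take the largest $t$ such that some $\lambda\in\Lambda_t$ separates them on $[t]$; the value $t=0$ always qualifies. If $t=m$, then $\lambda$ separates them on $[m]$. Otherwise, by maximality and the claim, some $\lambda'\in\Lambda_{t+1}$ separates them on $[m]\setminus[t+1]$. The point that agrees with $\lambda$ up to $t$, has a suitable bit at $t+1$, and agrees with $\lambda'$ thereafter separates them on $[m]$. At most $2N+2m(2N)^2\le10mN^2$ points arise in these two ways, and they form a separator for $H$.
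\end{proof}

\begin{proof}[Proof (of Theorems~\ref{thm:ten} and~\ref{thm:seven})]
The upper bounds are in Proposition~\ref{prop:upper}. The linear and exponential lower bounds are Propositions~\ref{prop:linear} and~\ref{prop:exp}. The lower bounds $n^{\Omega(\log n)}$ follow from Proposition~\ref{prop:cs} and Theorem~\ref{thm:pab}, with $m:=n-113$. The three templates of Theorem~\ref{thm:seven} have the same polymorphisms because $\Msym$ and $\Mloop$ are pp-definable in $\A_7$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:pab} is the only external result in this proof. If the earlier bound of \cite[Corollary~3]{BBGJK} is used instead, Proposition~\ref{prop:cs} gives an exponent of at least $2^{(\log n)^{2-o(1)}}$ for infinitely many $n$. That already excludes a polynomial versus exponential dichotomy.
\end{remark}

If $d_\A$ is polynomially bounded, then so is the exponent, whatever relations are chosen to present the polymorphisms. One might hope for the weak converse that, when $d_\A$ is exponential, at least some finite choice of relations has an exponential exponent. This fails too.

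\begin{cor}\label{cor:egp}
We have $d_{\A_{10}}(n)=2^{\Theta(n)}$. Nevertheless, every template of finite signature on the same domain that is preserved by the polymorphisms of $\A_{10}$ has exponent $n^{O(\log n)}$.
\end{cor}
\begin{proof}
Apply Proposition~\ref{prop:general} and Theorem~\ref{thm:ten} to $(\A_{10},\Msym)$, which has the same polymorphisms as $\A_{10}$. They show that $d_{\A_{10}}$ is not polynomially bounded, so it is exponential by Zhuk's theorem. A template as in the statement is a reduct of a pp-expansion of $\A_{10}$; note that the empty relation is pp-definable from two singletons. Adding relations does not decrease the exponent, so Proposition~\ref{prop:upper}(ii) applies.
\end{proof}

\section{Final Remarks}

\textbf{The possible rates}. We have exhibited exponents that are logarithmic, linear, $n^{\Theta(\log n)}$ and exponential. Lemma~\ref{lem:sep} allows any fixed number of players, so adding players to our construction cannot raise the intermediate rate. Is the exponent of every template either $n^{O(\log n)}$ or at least $2^{n^{\Omega(1)}}$?

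\textbf{Small domains}. Among templates with constants, the rate $n^{\Theta(\log n)}$ is impossible on two elements and occurs on seven. We do not know the least domain size for which it occurs. Nor do we know whether the square root in Theorem~\ref{thm:bool} can be removed. It arises because a colour has to record both $\ell_0$ and $\ell_1$.

\textbf{Classification}. Our bounds concern the size of the surjective homomorphism that witnesses a containment, and do not by themselves give computational hardness. By Theorem~\ref{thm:seven}, no condition on polymorphisms alone can characterise the templates with polynomial exponent. It would be interesting to know whether this class of templates is decidable.

\end{document}
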